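\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\V}{\mathfrak V}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\U}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{A Wigner law for random matrices\\ satisfying relations of polynomial growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

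\begin{document}
\maketitle

\begin{abstract}
We choose a tuple of $n$-by-$n$ Hermitian matrices at random from the solutions of a finite system of non-commutative polynomial equations, using Hausdorff measure and a Gaussian or other confining weight. We assume that the algebra defined by the equations has polynomial growth, and that in some size there are infinitely many inequivalent solutions. We prove that the joint law of the matrices converges almost surely, and obeys a large deviation principle, as $n\to\infty$ through a natural set of sizes (the even sizes, for anti-commuting pairs). The limit is found by minimizing a non-commutative logarithmic energy, which we show is strictly convex. The same holds for unitary representations of infinite finitely presented metabelian groups. For the groups $BS(1,m)$, $m\ge2$, with constant weight, the limit is the regular representation.
\end{abstract}

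\section{Introduction}

Wigner's theorem gives the limiting spectrum of one random Hamiltonian. J.~E.~McCarthy and H.~T.~McCarthy \cite{MM} asked what takes its place for several Hamiltonians that are tied together by algebraic relations. Commuting tuples were treated in \cite{Mc}. For anti-commuting pairs, \cite{MM} gives the density at each even size and asks whether there is a limit. We shall prove that a limit exists, and characterize it, for every non-rigid system of relations of polynomial growth. The proof does not require solving the relations.

Let $\Sigma_n$ be the space of Hermitian $n$-by-$n$ matrices, and give $\Sigma_n^d$ the Frobenius norm $\|\cdot\|_F$. We write $\Tr$ for the trace and $\tr$ for the normalized trace. Fix a finite set $\mathcal R$ of non-commutative polynomials in self-adjoint variables $x^1,\dots,x^d$. The elements of
\[
\V_n=\{X\in\Sigma_n^d:\ p(X)=0\text{ for all }p\in\mathcal R\}
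\]
will be called \emph{solutions}, and $dX$ will denote Hausdorff measure on $\V_n$ in dimension $\dim\V_n$. A self-adjoint polynomial $V$ is \emph{confining} if there are $m\ge1$ and $c,C>0$ such that $\deg V\le 2m$ and
\[
\tr V(X)\ \ge\ c\sum_r\tr (X^r)^{2m}-C
\]
for all solutions of all sizes. The Gaussian potential $\frac12\sum_r(x^r)^2$ is always confining. If the solutions are uniformly bounded in operator norm, then every self-adjoint $V$ is confining.

\begin{definition}
A random solution $X_n$ is a random element of $\V_n$ with distribution
\[
Z_n^{-1}e^{-n^2\tr V(X)}\,dX .
\]
\end{definition}

For Gaussian $V$ this is the model of \cite{Mc,MM}, divided by $\sqrt n$. The \emph{law} of a Hermitian tuple $X$ is the function on the free group $F_d$ given by
\[
\tau_X(w)=\tr w(U^1,\dots,U^d),\qquad U^r=(X^r-i)(X^r+i)^{-1}.
\]
It belongs to the set $\cT$ of normalized positive definite class functions on $F_d$, which is convex, and is compact and metrizable for pointwise convergence. For uniformly bounded tuples, convergence of laws is the same as convergence of all mixed moments.

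Let $\A$ be the algebra with generators $x^r$ and relations $\mathcal R\cup\mathcal R^*$, and let $\A_j$ be the span of the words of length at most $j$. The relations have \emph{polynomial growth} if $\dim\A_j\le C(j+1)^\kappa$ for some $C$ and $\kappa$. This holds when each pair of variables commutes or anti-commutes, for the commutation relations of a finite-dimensional Lie algebra, and for the relations of a nilpotent group. It persists when further relations are imposed. (We encode a unitary by its real and imaginary parts.) The relations are \emph{flexible} if some $\V_n$ contains infinitely many unitary equivalence classes, and \emph{rigid} otherwise.

To describe the limit, take tuples $X$ and $Y$ of sizes $k$ and $l$, and define operators on $k$-by-$l$ matrices by
\[
\partial_rT=X^rT-TY^r,\qquad \Delta_{X,Y}=\sum_{r=1}^d\partial_r^2 .
\]
For Hermitian tuples $\Delta_{X,Y}\ge0$, and we put
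\begin{equation}\label{eq:g}
g(X,Y)=-\frac1{2kl}\log\det\Delta_{X,Y}.
\end{equation}
When $k=l=1$ this is the kernel $-\log|x-y|$ on $\R^d$. In Section~\ref{sec:gen} we identify the irreducible blocks that occur in a generic solution. Let $\M$ be the set of compactly supported probability measures on the closure of the set of these blocks. For $\sigma\in\M$ define
\[
\tau_\sigma=\int\tau_Y\,d\sigma(Y),\qquad
I(\sigma)=\iint g\,d\sigma\,d\sigma+\int\tr V\,d\sigma .
\]
Let $u_n$ be the volume of the unitary group $\U(n)$ in the Frobenius metric.

\begin{theorem}\label{thm:main}
Suppose that the relations are flexible, and that at least one of the following holds.
\begin{enumerate}
\item[(a)] They have polynomial growth.
\item[(b)] Their irreducible solutions have bounded size.
\item[(c)] Their solutions are the unitary representations of a finitely presented metabelian group.
\end{enumerate}
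Then $(\dim\V_n-n^2)/n$ attains its maximum, on a set $\cN$ that contains all large multiples of some positive integer. For every confining $V$ there is a law $\tau_V\in\cT$ with the following properties, as $n\to\infty$ in $\cN$.
\begin{enumerate}
\item[(i)] The laws $\tau_{X_n}$ satisfy a large deviation principle with speed $n^2$. The rate function is strictly convex where it is finite, and vanishes only at $\tau_V$. In particular $\tau_{X_n}\to\tau_V$ almost surely.
\item[(ii)] For each self-adjoint polynomial $P$, the eigenvalue distribution of $P(X_n)$ converges weakly, almost surely, to a non-random probability measure.
\item[(iii)] The number $I_V=\inf_{\M}I$ is finite, and $n^{-2}\log(Z_n/u_n)\to-I_V$. Whenever $I(\sigma_j)\to I_V$, we have $\tau_{\sigma_j}\to\tau_V$.
\end{enumerate}
\end{theorem}

We call $\tau_V$ the \emph{equilibrium law}. The potential need not be convex or close to quadratic. The set $\cN$ consists of all sizes for commuting tuples and of the even sizes for anti-commuting pairs; we make no claim about sizes outside $\cN$. In Section~\ref{sec:ex} we show that flexibility cannot be dropped, find the limit asked for in \cite{MM}, and give an example in which the limit generates a $\mathrm{II}_1$ factor.

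There are two main steps. The first is that the kernel \eqref{eq:g} is conditionally positive definite on Hermitian tuples of all sizes, with no relations assumed (Theorem~\ref{thm:convex}). The second deals with the fact that the blocks of $X_n$ may be as large as $X_n$ itself, and may come from many small families. We show that most blocks can be moved along analytic discs of controlled size (Proposition~\ref{prop:disc}), and that moving them costs little energy.

\section{Commuting and anti-commuting matrices}

The results in this section are the models for Theorem~\ref{thm:main}, but its proof does not depend on them. For one matrix, the large deviation principle is due to Ben Arous and Guionnet \cite{BG}. For commuting $d$-tuples with weight $e^{-\|X\|_F^2/2}$, the joint eigenvalues $\lambda_j\in\R^d$ have density proportional to
\[
e^{-\frac12\sum|\lambda_j|^2}\prod_{i<j}|\lambda_i-\lambda_j|^2 ,
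\]
and after scaling they converge to a classical logarithmic equilibrium measure \cite{Mc}. This gas was also studied in physics; see \cite{FO}.

A generic anti-commuting pair of size $2p$ is a direct sum of $p$ blocks
\begin{equation}\label{eq:block}
Y_z=\left(\begin{pmatrix}x&0\\0&-x\end{pmatrix},\begin{pmatrix}0&y\\y&0\end{pmatrix}\right),\qquad z=(x,y)\in\R_+^2 .
\end{equation}
The points $z$ form the \emph{skew spectrum}. It is proved in \cite{MM} that two of them interact through the factor
\begin{equation}\label{eq:MM}
\prod_{\pm,\pm}\big[(x\pm x')^2+(y\pm y')^2\big].
\end{equation}
Our starting point is that \eqref{eq:MM} equals $\det\Delta_{Y_z,Y_{z'}}$: the identity and the three Pauli matrices are eigenvectors.

Two other lines of work are related. Guionnet and Maurel-Segala \cite{GM} penalize the commutator instead of requiring it to vanish. Magee \cite{Ma} finds the large $n$ limit of random unitary representations of surface groups, for the Atiyah--Bott--Goldman measure. We know of no earlier limit theorem for Hausdorff measure that covers a general class of relations.

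\section{Generic elements in $\V_n$}\label{sec:gen}

We use standard facts about semialgebraic sets from \cite{BCR}. Constants $c,C>0$ may change from line to line.

For $Y\in\Sigma_k^d$, let $\omega(Y)^2$ be the $(k^2-1)$st elementary symmetric function of the eigenvalues of $\Delta_{Y,Y}$, with $\omega\ge0$. The kernel of $\Delta_{Y,Y}$ is the commutant of $Y$. So the polynomial $\omega^2$ is non-zero exactly at the irreducible tuples, and there it is the product of the non-zero eigenvalues.

Write the dimension of the set of irreducible solutions of size $k$ as $k^2-1+h_k$, with $h_k=-\infty$ if there are none. Let $G_k$ consist of the irreducible solutions that are non-singular points, of top dimension, of the Zariski closure of this set. The other irreducible solutions form a set of smaller dimension. The set $G_k$ is a unitarily invariant analytic manifold, it is open in $\V_k$, and it is the difference of two algebraic sets. The group $\U(k)/\U(1)$ acts freely and isometrically on $G_k$, so the quotient $\widehat G_k$ is an analytic Riemannian manifold of dimension $h_k$. Put
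\[
a=\sup_k\frac{h_k-1}{k},\qquad K=\{k:\ h_k-1=ak\}.
\]
The relations are flexible if and only if some $h_k\ge1$.

\begin{definition}\label{def:sparse}
The relations are sparse if $0\le a<\infty$, the set $K$ is non-empty, and every irreducible solution of size $k\in K$ is unitarily equivalent to a tuple with at most $N_k$ non-zero entries, where $N_k=o(k^2/\log k)$ as $k\to\infty$ in $K$.
\end{definition}

We shall prove the conclusions of Theorem~\ref{thm:main} for all sparse relations. The \emph{generic blocks} are the elements of $G_k$ with $k\in K$. Thus $\M$ is the set of compactly supported probability measures on the disjoint union $\bigsqcup_{k\in K}\overline{G_k}$ of the Euclidean closures. Each such measure involves only finitely many sizes.

\begin{proposition}\label{prop:generic}
For sparse relations, $\dim\V_n\le n^2+an$, with equality if and only if $n$ is a sum of elements of $K$. In that case almost every $X\in\V_n$ is unitarily equivalent to a direct sum of pairwise inequivalent generic blocks.
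\end{proposition}

\begin{proof}
Consider the solutions that have inequivalent irreducible summands of sizes $k_i$ with multiplicities $m_i$. Their orbits have dimension $n^2-\sum m_i^2$. So they form a semialgebraic set of dimension at most $n^2+\sum(h_{k_i}-m_i^2)$, with equality when all $h_{k_i}\ge1$. As $a\ge0$,
\[
h_k-m^2\le ak+1-m^2\le amk,
\]
with equality throughout exactly when $k\in K$ and $m=1$. Requiring a summand to lie outside $G_k$ lowers the dimension.
\end{proof}

So $\cN$ is the semigroup generated by $K$, and contains all large multiples of $\gcd K$.

\begin{lemma}\label{lem:coord}
Near any point of $\widehat G_k$, the traces of some $h_k$ self-adjoint polynomials of degree at most $3k^2$ are local coordinates.
\end{lemma}

\begin{proof}
Let $Y\in G_k$. By Burnside's theorem there are words $w_i$ of length less than $k^2$ whose values at $Y$ are a basis of $\mathbb M_k$. Near $Y$, the structure constants of this basis, and the coordinates of the generators in it, are rational functions of $\Tr w_iw_j$, $\Tr w_iw_jw_l$ and $\Tr x^rw_i$. Suppose all these traces are stationary in a Hermitian direction $Z$. Then $w_i(Y)\mapsto\frac{d}{dt}w_i(Y+tZ)|_{t=0}$ is a derivation of $\mathbb M_k$ that takes $Y^r$ to $Z^r$. It is inner, so $Z$ is tangent to the orbit. Hence the differentials of the real and imaginary parts of these traces span the cotangent space of $\widehat G_k$.
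\end{proof}

\begin{proposition}\label{prop:sparse}
Flexible relations that satisfy (a), (b) or (c) of Theorem~\ref{thm:main} are sparse.
\end{proposition}

\begin{proof}
Flexibility gives $a\ge0$. If also $h_k\le o(k)$, then $a$ is finite and attained. Case (b) is now immediate.

Case (a). We first show that $h_k\le\kappa$, using Razmyslov's method of absorbing traces (see \cite{KR}). The Capelli polynomial
\[
c(y;z)=\sum_{\pi\in S_{k^2}}\operatorname{sgn}(\pi)\,z_0y_{\pi(1)}z_1\cdots y_{\pi(k^2)}z_{k^2}
\]
does not vanish on $\mathbb M_k$, as one sees by substituting matrix units. It is alternating in $k^2$ variables, so on $\mathbb M_k$
\[
\sum_i c(y_1,\dots,Ay_i,\dots,y_{k^2};z)=k\,(\Tr A)\,c(y;z).
\]
Fix $Y\in G_k$, and substitute polynomials for the $y$'s and $z$'s to get $c_0$ with $c_0(Y)\neq0$. If $\mu$ is a monomial of degree at most $j$ in the coordinates of Lemma~\ref{lem:coord}, the identity shows that $\mu c_0$ agrees on $\V_k$ with an element of $\A_{C_k(j+1)}$. These functions are linearly independent near $Y$. Hence $\binom{j+h_k}{h_k}=O(j^\kappa)$, and $h_k\le\kappa$.

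To find the sparse form we use a ball-growing argument, familiar for graphs; compare the hyperfinite modules of \cite{El}. Let $Y\in\V_k$ and $0<\eps<1$. For a subspace $F\subseteq\C^k$ put $F^+=F+\sum_rY^rF$ and $\partial F=\dim F^+-\dim F$. If $F\ne\C^k$, choose $\xi\notin F$ and let
\[
F(j)=F+\A_j(Y)\xi,\qquad e_j=\dim F(j)/F.
\]
As $1\le e_j\le C(j+1)^\kappa$, there is $j\le C\eps^{-2}$ with $e_{j+1}\le(1+\eps)e_j$. Since $F(j)^+\subseteq F^++F(j+1)$, we get $\partial F(j)\le\partial F+\eps e_j$. Repeating this gives a chain from $0$ to $\C^k$, with steps of dimension at most $C\eps^{-2\kappa}$, all of whose members have $\partial F\le\eps k$.

Take $\eta=k^{-1/(4\kappa+1)}$ and $\eps=\eta^2$. Pass to a subchain $(F_i)$ with at most $2/\eta$ steps, each of dimension at most $C\eta k$. Put
\[
W_i=F_i\ominus F_{i-1},\qquad W_i^0=\{\xi\in W_i:\ Y^r\xi\in W_i\text{ for all }r\}.
\]
For $F$ in the chain, the two off-diagonal corners of the Hermitian matrix $Y^r$ with respect to $F\oplus F^\perp$ have rank at most $\eps k$. So $W_i^0$ has codimension at most $2d\eps k$ in $W_i$. Choose an orthonormal basis adapted to all the $W_i^0\subseteq W_i$. A non-zero entry of $Y^r$ either lies in a diagonal block, or has both indices among the at most $4d\eta k$ basis vectors outside the $W_i^0$. Thus we may take $N_k\le C\eta k^2$.

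Case (c). By Clifford theory, an irreducible unitary representation is induced from an irreducible representation of a subgroup in whose image every abelian normal subgroup is scalar. This image is metabelian, so its derived subgroup is scalar. Any element then generates, with the derived subgroup, an abelian normal subgroup, and so is scalar too. Hence an irreducible representation of size $k$ is induced from a one-dimensional representation of one of the finitely many subgroups $H$ of index $k$. This gives $N_k\le 2dk$, and bounds $h_k$ by the largest number of generators needed by such an $H$. Ab\'ert and T\'oth \cite[Theorem 6]{AT} proved that this number is $o(k)$ in every finitely presented amenable group.
\end{proof}

From now on the relations are sparse and $n\in\cN$.

\section{Distribution of the blocks}

The usual proof of Weyl's integration formula gives a common form for the densities in \cite{Mc} and \cite{MM}. Let $dY$ be the volume on $G_k$ and $d\widehat Y$ the volume on $\widehat G_k$.

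\begin{theorem}\label{thm:weyl}
If $\phi\ge0$ is a unitarily invariant Borel function on $\V_n$, then
\begin{equation}\label{eq:weyl}
\frac1{u_n}\int_{\V_n}\phi\,dX=\sum_{p}\frac1{p!}\sum_{\substack{k_1,\dots,k_p\in K\\k_1+\dots+k_p=n}}
\int_{\prod G_{k_i}}\phi\Big(\bigoplus_iY_i\Big)\prod_{i<j}\det\Delta_{Y_i,Y_j}\prod_i\frac{dY_i}{u_{k_i}} .
\end{equation}
The image of $dY/u_k$ on $\widehat G_k$ is $\omega(Y)\,d\widehat Y/(2\pi\sqrt k)$.
\end{theorem}

\begin{proof}
Let $H=\prod\U(k_i)$, and consider the map $(U,Y)\mapsto U(\bigoplus Y_i)U^*$ on $\U(n)\times_H\prod G_{k_i}$. At $U=1$ its derivative is $(S,Z)\mapsto[S,X]+Z$. Here $X=\bigoplus Y_i$, the tuple $Z$ is block diagonal, and $S$ is skew-Hermitian with zero diagonal blocks. The two terms are orthogonal, and
\[
\|[S,X]\|_F^2=2\sum_{i<j}\langle\Delta_{Y_i,Y_j}S_{ij},S_{ij}\rangle,\qquad \|S\|_F^2=2\sum_{i<j}\|S_{ij}\|_F^2.
\]
The blocks $S_{ij}$ are complex, so the Jacobian is $\prod_{i<j}\det\Delta_{Y_i,Y_j}$. The volume of $\U(n)/H$ is $u_n/\prod u_{k_i}$. A generic $X$ with $p$ blocks has $p!$ preimages in all, one for each ordering of the blocks. Now \eqref{eq:weyl} follows from Proposition~\ref{prop:generic}. Finally, the orbit of $Y\in G_k$ has volume $\omega(Y)$ times the volume $u_k/(2\pi\sqrt k)$ of $\U(k)/\U(1)$.
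\end{proof}

For a tuple of size $k$ put
\[
|X|=\|X\|_F/\sqrt k,\qquad b(X)=\log(2+|X|).
\]

\begin{lemma}\label{lem:det}
(1) Let $X,Y$ be Hermitian tuples of sizes $k,l$, and let $X',Y'$ be complex tuples within Frobenius distance $1$ of them. Then
\[
|\det\Delta_{X',Y'}|\le e^{2kl(b(X)+b(Y))},\qquad \omega(X)\le e^{2k^2b(X)}.
\]
(2) Let $f$ be an analytic curve in $\Sigma_k^d$ with $Y=f(0)$ irreducible. Let $\theta$ be the length of the component of $f'(0)$ orthogonal to the orbit of $Y$. Then
\[
\det\Delta_{f(s),Y}=\frac{\omega(Y)^2\theta^2}{k}\,s^2+O(s^3).
\]
\end{lemma}

\begin{proof}
(1) The geometric mean of the singular values of $\Delta_{X',Y'}$ is at most their arithmetic mean, which is at most $\sum_r\tr\partial_r^*\partial_r\le(2+|X|+|Y|)^2$. Likewise $\omega(X)^2\le\det(1+\Delta_{X,X})\le(1+4|X|^2)^{k^2}$.

(2) The left side is the Gram determinant of $T\mapsto(f^r(s)T-TY^r)_r$. This map takes the unit vector $1/\sqrt k$ to $sf'(0)/\sqrt k+O(s^2)$. On traceless matrices it is within $O(s)$ of the commutator map, whose Gram determinant is $\omega(Y)^2$ and whose range is the complexified tangent space of the orbit.
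\end{proof}

Part (2) shows that the quadratic repulsion found in \cite{MM} does not depend on the relations.

\section{Logarithmic energy and the equilibrium law}

For compactly supported probability measures on $\bigsqcup_k\Sigma_k^d$, write
\[
E(\sigma,\sigma')=\iint g\,d\sigma\,d\sigma',\qquad E(\sigma)=E(\sigma,\sigma).
\]
These are well defined, since $g(X,Y)\ge-b(X)-b(Y)$. Put $Q=Q_X=\sum_r(X^r)^2$. For $m\ge0$, $\mathbf r\in\{1,\dots,d\}^m$ and $s\in(0,\infty)^{m+1}$, let
\[
B_{\mathbf r,s}(X)=e^{-s_0Q}X^{r_1}e^{-s_1Q}\cdots X^{r_m}e^{-s_mQ}.
\]
The next proof combines the Gaussian representation of the logarithm, used in \cite{BG}, with the mechanism of reflection positivity \cite{DLS}.

\begin{theorem}\label{thm:convex}
If $\sigma$ and $\sigma'$ have finite energy, then $\mathcal D(\sigma,\sigma'):=E(\sigma)+E(\sigma')-2E(\sigma,\sigma')$ is finite and equals
\begin{equation}\label{eq:squares}
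\sum_{m\ge0}2^{m-1}\sum_{\mathbf r}\int_{(0,\infty)^{m+1}}\left|\int\tr B_{\mathbf r,s}\,d(\sigma-\sigma')\right|^2\frac{ds}{s_0+\dots+s_m}.
\end{equation}
If $\mathcal D(\sigma_j,\sigma_j')\to0$ and $\int|X|^2d(\sigma_j+\sigma_j')$ is bounded, then $\tau_{\sigma_j}-\tau_{\sigma_j'}\to0$ pointwise.
\end{theorem}

\begin{proof}
We have $\Delta_{X,Y}T=Q_XT+TQ_Y-2\sum_rX^rTY^r$. Expand $e^{-t\Delta}$ in a Dyson series, treating the last sum as the perturbation. The terms are the operators $T\mapsto B_{\mathbf r,s}(X)TB_{\mathbf r,s}(Y)^*$. Taking traces,
\begin{equation}\label{eq:dyson}
\tr e^{-t\Delta_{X,Y}}=\sum_{m\ge0}2^m\sum_{\mathbf r}\int_{s_0+\dots+s_m=t}\tr B_{\mathbf r,s}(X)\,\overline{\tr B_{\mathbf r,s}(Y)}\,ds_1\cdots ds_m ,
\end{equation}
uniformly for $X,Y$ in compact sets. For $\eps>0$,
\begin{equation}\label{eq:frullani}
-\tr\log(\Delta+\eps)=\int_0^\infty\big(e^{-\eps t}\tr e^{-t\Delta}-e^{-t}\big)\frac{dt}t .
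\end{equation}
Integrate half of \eqref{eq:frullani} against $(\sigma-\sigma')^{\otimes2}$. The term $e^{-t}$ drops out, and \eqref{eq:dyson} gives \eqref{eq:squares} with an extra factor $e^{-\eps\sum s_i}$. Let $\eps\downarrow0$ and use monotone convergence in each term. As \eqref{eq:squares} is non-negative, $E(\sigma,\sigma')$ is finite, and the identity follows.

For the second claim put $\nu_j=\sigma_j-\sigma_j'$. Since $(X^r)^2\le Q$, the operator norms of $B_{\mathbf r,s}(X)$ and of its $s$-derivatives are bounded independently of $X$ and its size, for $s$ in a compact subset of $(0,\infty)^{m+1}$. So the functions $s\mapsto\int\tr B_{\mathbf r,s}\,d\nu_j$ are locally equicontinuous. By \eqref{eq:squares} they tend to zero locally in $L^2$, hence pointwise.

The span of $1$ and the $B_{\mathbf r,s}$ is a $*$-algebra of bounded matrix-valued functions on $\bigsqcup_k\Sigma_k^d$. Its uniform closure $\mathcal B$ is a $C^*$-algebra, and $\int\tr B\,d\nu_j\to0$ for every $B\in\mathcal B$. Let $\chi$ be a real continuous function with compact support that equals $1$ on $[0,L]$. Then
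\[
\widetilde X^r=\chi(Q)X^r\chi(Q)=\big(\chi(Q)e^Q\big)\big(e^{-Q}X^re^{-Q}\big)\big(e^Q\chi(Q)\big)
\]
lies in $\mathcal B$, and so does its Cayley transform. If $X$ has size $k$, then $\widetilde X^r-X^r$ has rank at most $2k|X|^2/L$. The same is true of the difference of the Cayley transforms. Hence, for a word $w$ of length $|w|$,
\[
|\tau_X(w)-\tau_{\widetilde X}(w)|\le4|w|\,|X|^2/L .
\]
Integrate against $\nu_j$, let $j\to\infty$, and then let $L\to\infty$.
\end{proof}

Adding a constant to $V$ does not affect Theorem~\ref{thm:main}. So we shall assume that, for all solutions,
\begin{equation}\label{eq:V1}
\tr V(X)\ge4b(X),\qquad \tr V(X)\ge c\Big(1+|X|^2+\sum_r\tr(X^r)^{2m}\Big).
\end{equation}
Then, for $\sigma\in\M$,
\begin{equation}\label{eq:coercive}
I(\sigma)\ge\frac12\int\tr V\,d\sigma\ge c\int|Y|^2d\sigma .
\end{equation}
By H\"older's inequality for traces, there is a constant $C_V$ such that any two solutions with $\|X-X'\|_F\le\rho\le1$ satisfy
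\begin{equation}\label{eq:V2}
\tr V(X')\le(1+C_V\rho)\tr V(X).
\end{equation}

Each $G_k$ with $k\in K$ carries a measure in $\M$ with bounded density and finite energy. Indeed, a connected chart contains inequivalent blocks, because $h_k\ge1$. So $\det\Delta_{Y,Y'}$ is a non-zero analytic function on the square of the chart, and its logarithm is locally integrable. In particular $0\le I_V<\infty$.

Fix a metric on $\cT$, and define the lower semicontinuous function
\[
\overline I(\tau)=\sup_{\delta>0}\ \inf\{I(\sigma):\ \sigma\in\M,\ \dist(\tau_\sigma,\tau)<\delta\}.
\]

\begin{corollary}\label{cor:eq}
The function $\overline I$ is strictly convex where it is finite. It attains its minimum $I_V$ at a unique point $\tau_V$. If $I(\sigma_j)\to I_V$, then $\tau_{\sigma_j}\to\tau_V$.
\end{corollary}

\begin{proof}
Suppose $\overline I$ is finite at $\tau\ne\tau'$. Choose $\sigma_j,\sigma_j'$ whose laws tend to $\tau,\tau'$ and whose values of $I$ tend to $\overline I(\tau),\overline I(\tau')$. We have
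\[
I\Big(\frac{\sigma_j+\sigma_j'}2\Big)=\frac{I(\sigma_j)+I(\sigma_j')}2-\frac14\mathcal D(\sigma_j,\sigma_j'),
\]
and $\liminf\mathcal D(\sigma_j,\sigma_j')>0$ by \eqref{eq:coercive} and Theorem~\ref{thm:convex}. So $\overline I$ is strictly midpoint convex. The rest follows from lower semicontinuity and the compactness of $\cT$.
\end{proof}

\section{Moving the blocks}

The empirical measure of the blocks has infinite energy, so it has to be smoothed. In $\R^d$ one would convolve it with a bump function. Here we average along analytic families of solutions.

\begin{lemma}\label{lem:avg}
There is an increasing function $\eps_0(\rho)$, tending to $0$ as $\rho\to0$, with the following property. If $F$ is holomorphic on the polydisc $\D^m$ and $|F|\le1$, then the mean of $-\log|F|$ over $[-\rho,\rho]^m$ is at most $-(1+\eps_0(\rho))^m\log|F(0)|$.
\end{lemma}

\begin{proof}
By iteration we may take $m=1$, and we may assume $F(0)\ne0$. Then $-\log|F|$ is the sum of a non-negative harmonic function and of the Green functions $\mathsf G(s,w)=\log|(1-\bar ws)/(s-w)|$ of the zeros $w$. For the harmonic part, and for zeros with $|w|\ge\sqrt\rho$, Harnack's inequality gives the claim with the factor $(1+\sqrt\rho)/(1-\sqrt\rho)$.

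The function $w\mapsto\frac12\int_{-1}^1\log|s-w|\,ds-\log|w|$ is bounded below on $\C$. By scaling, the mean of $\mathsf G(\cdot,w)$ over $[-\rho,\rho]$ is at most $\mathsf G(0,w)+C$. For $|w|<\sqrt\rho$ this is at most $(1+2C/|\log\rho|)\,\mathsf G(0,w)$.
\end{proof}

\begin{lemma}\label{lem:smooth}
If $\sigma\in\M$ and $I(\sigma)<\infty$, there are $\sigma_j\in\M$, each having a bounded density with respect to $dY$, such that $\tau_{\sigma_j}\to\tau_\sigma$ and $\limsup I(\sigma_j)\le I(\sigma)$.
\end{lemma}

\begin{proof}
The uniformization theorem \cite[Theorem 0.1]{BM} says that a closed subanalytic set is the image of a real analytic manifold of the same dimension under a proper analytic map. Let $\varphi$ be such a map onto $\overline{G_k}$. Discard the components on which $\varphi$ never has rank $\dim G_k$. The image of the rest is closed and has full measure in $G_k$, so it is still $\overline{G_k}$.

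Lift $\sigma$ to a compactly supported measure on these manifolds, and split it into finitely many pieces with compact supports in charts. Rescale the charts so that, for each $x$ in a support, $z\mapsto\varphi(x+z)$ extends holomorphically to the unit polydisc and stays within distance $1$ of $\varphi(x)$. Convolve each piece with the uniform distribution on the cube $\{|z_i|\le\rho\}$ in the real chart, and push forward, to get $\sigma^\rho\in\M$. This measure is absolutely continuous, since $\varphi$ is an immersion almost everywhere.

Let $Y=\varphi(x)$ and $Y'=\varphi(x')$ have sizes $k$ and $l$. By Lemma~\ref{lem:det}(1), we can apply Lemma~\ref{lem:avg} to
\[
F(z,z')=e^{-2kl(b(Y)+b(Y'))}\det\Delta_{\varphi(x+z),\varphi(x'+z')} .
\]
Dividing by $2kl$ and integrating in $x,x'$ gives
\[
E(\sigma^\rho)+2\int b\,d\sigma\le(1+\eps_0(\rho))^{C}\Big(E(\sigma)+2\int b\,d\sigma\Big),
\]
where $C$ depends on $\sigma$. As $\rho\to0$, the measures $\sigma^\rho$ tend weakly to $\sigma$ inside a fixed compact set. So $\limsup I(\sigma^\rho)\le I(\sigma)$. Finally, restrict $\sigma^\rho$ to the set where its density is at most $L$, and normalize. As $L\to\infty$ the law and the value of $I$ converge, by dominated convergence.
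\end{proof}

The upper bound needs charts that are uniform in the size of the block. Let $k\in K$ and $Y\in G_k$. A \emph{disc through $Y$} is a holomorphic map $f:\D\to\mathbb M_k^d$ such that
\[
f(0)=Y,\qquad\|f(s)-Y\|_F\le1,\qquad f(s)\in\V_k\ \text{ for real }s.
\]
By the Schwarz lemma, $\|f(s)-Y\|_F\le|s|$. Since $G_k$ is open in $\V_k$ and is a difference of algebraic sets, $f(s)\in G_k$ for all real $s$ outside a discrete set. Hence $f(s)\in\overline{G_k}$ for all real $s$.

The \emph{speed} of $f$ is the length of the component of $f'(0)$ orthogonal to the orbit of $Y$. Let $v(Y)$ be the supremum of the speeds. By Montel's theorem the supremum is attained and $v$ is upper semicontinuous. It is unitarily invariant, and it is positive because $h_k\ge1$.

\begin{proposition}\label{prop:disc}
Fix $0<\alpha<1$. For $k\in K$, the integral
\[
A_k=\int_{\widehat G_k}v(Y)^{-\alpha}e^{-\|Y\|_F^2}\,d\widehat Y
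\]
is finite, and $\log A_k\le o(k^2)$ as $k\to\infty$ in $K$.
\end{proposition}

The proof uses the critical point method of real algebraic geometry \cite{BPR}, and analytic charts in the spirit of Yomdin \cite{Yo}.

\begin{proof}
Write $h=h_k$ and $N=\min(N_k,dk^2)$. Use the real and imaginary parts of the entries, suitably scaled, as orthonormal coordinates on $\Sigma_k^d$. Every orbit in $G_k$ meets one of at most $(dk^2)^N$ coordinate subspaces $L\cong\R^N$. In particular $h\le N$. As $N\log k=o(k^2)$, it is enough to show that the orbits meeting a given $L$ contribute at most $(2k)^{CN}/(1-\alpha)$, with $C$ independent of $k$.

\smallskip
\emph{Step 1: a set of representatives of low degree.}
By Lemma~\ref{lem:coord} and analyticity, the traces of $h$ generic self-adjoint polynomials of degree at most $3k^2$ give a map $q:\Sigma_k^d\to\R^h$ that is a local diffeomorphism on an open subset $\Omega\subseteq\widehat G_k$ of full measure. Restrict $q$ and $P(x)=\sum_{p\in\mathcal R}\|p(x)\|_F^2$ to $L$. For $\lambda\in\mathbb N$, define a polynomial map $\C^N\times\C^h\to\C^N$ by
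\[
\Phi_\lambda(x,\xi)=x+\lambda\nabla P(x)+Dq(x)^{\mathsf T}\xi .
\]
Its critical values lie in a proper algebraic set, so some $x_0\in\R^N$ is a regular value for every $\lambda$. Then $\Phi_\lambda^{-1}(x_0)$ is empty or has pure dimension $h$. By B\'ezout's inequality its degree is at most
\[
M=(3k^2+\deg P)^N ,
\]
where we take $\deg0=0$. A linear map does not increase degree, and a proper subvariety of degree at most $M$ lies in a hypersurface of degree at most $M$ \cite{He}. So for each $(h+1)$-tuple $\ell$ of rational linear forms in $x$, there is a non-zero real polynomial $F_{\ell,\lambda}$ of degree at most $M$ such that $F_{\ell,\lambda}(\ell(x))=0$ at the real points of $\Phi_\lambda^{-1}(x_0)$. Normalize the coefficient vectors, and pass to a subsequence of $\lambda$'s along which $F_{\ell,\lambda}\to F_\ell\ne0$ for every $\ell$. Let
\[
W=\{x\in L:\ F_\ell(\ell(x))=0\text{ for all }\ell\}.
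\]
This is an algebraic set of dimension at most $h$.

We claim that every orbit $\mathcal O\in\Omega$ that meets $L$ also meets $W$. Let $u=q(\mathcal O)$. The compact set $\mathcal O\cap L$ is open in the zero set of $P+|q-u|^2$. So it has a compact neighborhood in $L$ that contains no other zeros. Let $x_\lambda$ minimize
\[
\tfrac12|x-x_0|^2+\lambda\big(P(x)+|q(x)-u|^2\big)
\]
on this neighborhood. All limit points of $(x_\lambda)$ lie in $\mathcal O\cap L$. So for large $\lambda$ the minimum is interior, and $\Phi_\lambda(x_\lambda,2\lambda(q(x_\lambda)-u))=x_0$. A limit point along our subsequence therefore lies in $W$.

\smallskip
\emph{Step 2: charts.}
Apart from a set of dimension less than $h$, whose image in $\widehat G_k$ is null, $W\cap G_k$ is an analytic $h$-manifold. Partition it according to which Pl\"ucker coordinate of the tangent plane has the largest modulus. There are at most $2^N$ parts. Fix one, and let $y=(t,y')\in\R\times\R^{h-1}$ be the corresponding $h$ coordinates.

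Near each point of this part, $W$ is a graph $x=x(y)$, and at that point $|\partial x_j/\partial y_i|\le1$ by Cramer's rule. Let $\theta\le\sqrt N$ be the length of the component of $\partial x/\partial t$ orthogonal to the orbit. The Jacobian of the map from $y$ to $\widehat G_k$ is then at most $\theta N^{(h-1)/2}$. For almost every $y$, each rational linear form takes at most $M$ values on the points of $W$ above $y$. So there are at most $M$ such points.

\smallskip
\emph{Step 3: discs.}
For almost every $y'$, each remaining coordinate $x_j$ satisfies on $W$ an equation in $(t,x_j)$ that is non-trivial and of degree at most $M$. There is a set $Z(y')\subset\C$ of at most $CNM^2$ points with the following property. On any disc that avoids $Z(y')$, every branch $z(t)$ of these equations is holomorphic, and $z'$ is either constant or omits the values $2$ and $3$.

Indeed, for each irreducible factor $F(t,z)$ that involves $z$, include the zeros of its leading coefficient and of its discriminant. For $e=2,3$, also include the $t$-coordinates of the common zeros of $F$ and $F_t+eF_z$, unless $F$ divides $F_t+eF_z$, in which case $z'\equiv e$. B\'ezout's theorem gives the count.

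Put $\delta(y)=\min(1,\dist(t,Z(y')))$, which is positive almost everywhere. The germ $x(\cdot,y')$ continues to the disc of radius $\delta$ about $t$. On the real diameter it is real and satisfies the relations, by the identity theorem. At the center $|x_j'|\le1$, so Schottky's theorem bounds every $|x_j'|$ by an absolute constant on the disc of radius $\delta/2$. Hence, for an absolute constant $c$, the map $s\mapsto x(t+c\delta s/\sqrt N,y')$ is a disc through $x(y)$. Thus
\[
v\ge c\,\delta\theta/\sqrt N,\qquad\text{and so}\qquad \theta v^{-\alpha}\le C\sqrt N\,\delta^{-\alpha}.
\]
By the area formula, the orbits meeting $L$ contribute at most
\[
C\,2^NMN^{h/2}\int_{\R^h}\delta(y)^{-\alpha}e^{-|y|^2}dy\ \le\ C\,2^NMN^{h/2}\,\pi^{h/2}\,\frac{NM^2}{1-\alpha}\ \le\ \frac{(2k)^{CN}}{1-\alpha}.\qedhere
\]
\end{proof}

\section{The limiting distribution}

For a Borel set $S\subseteq\cT$, put
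\[
\Theta_n(S)=\frac1{u_n}\int_{\{X\in\V_n:\ \tau_X\in S\}}e^{-n^2\tr V(X)}\,dX.
\]

\begin{lemma}\label{lem:lower}
If $S$ is open, then $\liminf n^{-2}\log\Theta_n(S)\ge-\inf_S\overline I$.
\end{lemma}

\begin{proof}
It is enough to prove the lower bound $-I(\sigma)$ for each $\sigma\in\M$ with $\tau_\sigma\in S$ and $I(\sigma)<\infty$. By Lemma~\ref{lem:smooth} we may assume that $\sigma$ has bounded density. We may also assume that the sizes it charges have greatest common divisor $\gcd K$. To arrange this, mix in a small multiple of a suitable measure with bounded density and finite energy. This changes $I$ by little, since the mutual energy is finite by Theorem~\ref{thm:convex}.

Write $\sigma=\sum t_k\sigma_k$, with $t_k>0$ and $\sigma_k$ a probability measure on $G_k$. For large $n\in\cN$ there are positive integers $p_k$ with $\sum kp_k=n$ and $kp_k=t_kn+O(1)$. Choose independent blocks $Y_i$, of which $p_k$ have distribution $\sigma_k$. Put $X=\bigoplus Y_i$ and
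\[
H=\frac1{n^2}\sum_{i\ne j}k_ik_j\,g(Y_i,Y_j)+\tr V(X).
\]
Then $H\ge0$ by \eqref{eq:V1}, and $\mathbb EH\to I(\sigma)$. By the law of large numbers, the probability $\pi_n$ that $\tau_X\in S$ tends to $1$. Keep one term of \eqref{eq:weyl}, and use the bound on the densities and Jensen's inequality:
\[
\Theta_n(S)\ge\frac{C^{-n}}{n!}\,\mathbb E\big[1_{\{\tau_X\in S\}}e^{-n^2H}\big]\ge\frac{C^{-n}}{n!}\,\pi_n\,e^{-n^2\mathbb EH/\pi_n}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:upper}
If $S$ is closed, then $\limsup n^{-2}\log\Theta_n(S)\le-\inf_S\overline I$. Moreover, there is a constant $L_0$ such that $\mathbb P(|X_n|^2>L_0)\le e^{-n^2}$ for all large $n\in\cN$.
\end{lemma}

\begin{proof}
Fix $0<\beta<1$ and $\delta>0$. For small $\rho$ define $\eps$ by $1+\eps=(1+\eps_0(2\rho))^2$. Take $\rho$ so small that
\[
\alpha:=\beta(1+\eps)<1,\qquad C_V\rho\le(1-\beta)/4 .
\]
Let $X=\bigoplus Y_i$ be a sum of inequivalent generic blocks of sizes $k_i$. Write $b_i,\omega_i,v_i$ for the values of $b,\omega,v$ at $Y_i$. Choose a disc $f_i$ through $Y_i$ with speed $v_i$, and let $\sigma_i$ be the image under $f_i$ of the uniform distribution on $[-\rho,\rho]$. Put
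\[
\sigma_X=\sum_i\frac{k_i}n\,\sigma_i\in\M,\qquad \bar b=\sum_i\frac{k_i}n\,b_i,\qquad
\mathcal J=\prod_i\omega_i\prod_{i<j}\det\Delta_{Y_i,Y_j}.
\]
The Cayley transform is Lipschitz in operator norm. So, decreasing $\rho$ if necessary, we have $\dist(\tau_{\sigma_X},\tau_X)<\delta$ for all $X$ and $n$.

For $i\ne j$, Lemmas~\ref{lem:det}(1) and \ref{lem:avg}, applied to $\det\Delta_{f_i(s),f_j(s')}$, give
\begin{equation}\label{eq:cross}
k_ik_j\big(E(\sigma_i,\sigma_j)+b_i+b_j\big)\le(1+\eps)\Big(k_ik_j(b_i+b_j)-\tfrac12\log\det\Delta_{Y_i,Y_j}\Big).
\end{equation}
For $i=j$ the determinant is non-negative for real $s,s'$ and vanishes when $s=s'$. Therefore
\[
F(s,s')=\frac{\det\Delta_{f_i(s),f_i(s')}}{(s-s')^2}
\]
is holomorphic on $\D^2$. By the maximum principle in $s$, we have $|F|\le4e^{4k_i^2b_i}$ when $|s'|\le1/2$. By Lemma~\ref{lem:det}(2), $F(0,0)=\omega_i^2v_i^2/k_i$. Lemma~\ref{lem:avg}, on the bidisc of radius $1/2$, now gives
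\begin{equation}\label{eq:self}
k_i^2\big(E(\sigma_i)+2b_i\big)\le(1+\eps)\big(2k_i^2b_i-\log(\omega_iv_i)\big)+C_\rho k_i .
\end{equation}
The last term absorbs $\log k_i$ and the mean of $-\log|s-s'|$.

Let $\Lambda=2n^2\bar b-\log\mathcal J$. Adding \eqref{eq:cross} and \eqref{eq:self} over all ordered pairs,
\[
n^2\big(E(\sigma_X)+2\bar b\big)\le(1+\eps)\Big(\Lambda-\sum_i\log v_i\Big)+C_\rho n .
\]
By Lemma~\ref{lem:det}(1) we have $\Lambda\ge0$, so
\[
\log\mathcal J\le2n^2\bar b-\alpha\Lambda\le-\beta n^2E(\sigma_X)+2(1-\beta)n^2\bar b-\alpha\sum_i\log v_i+C_\rho n .
\]
By \eqref{eq:V1} and \eqref{eq:V2},
\[
2(1-\beta)\bar b+\beta\int\tr V\,d\sigma_X-\tr V(X)\le-\frac{1-\beta}4\tr V(X).
\]
For large $n$, uniformly in $X$, the right side is at most $-|X|^2/n=-\|X\|_F^2/n^2$. We conclude that
\begin{equation}\label{eq:key}
\mathcal J\,e^{-n^2\tr V(X)}\le e^{-\beta n^2I(\sigma_X)+C_\rho n}\prod_iv_i^{-\alpha}e^{-\|Y_i\|_F^2}.
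\end{equation}

Suppose that $I(\sigma_X)\ge L$ on an invariant Borel set $\mathfrak S\subseteq\V_n$. Insert \eqref{eq:key} into Theorem~\ref{thm:weyl}. There are at most $2^n$ compositions of $n$, so
\begin{equation}\label{eq:integrated}
\frac1{u_n}\int_{\mathfrak S}e^{-n^2\tr V}dX\le e^{-\beta Ln^2+C_\rho n}\,2^n\max_{\sum k_i=n}\prod_iA_{k_i}\le e^{-\beta Ln^2+o(n^2)}.
\end{equation}
In the last step we used Proposition~\ref{prop:disc}, in the form $\log A_k\le\eta k^2+C_\eta$ for every $\eta>0$.

For $\mathfrak S=\{\tau_X\in S\}$ we may take any finite $L\le\inf\{I(\sigma):\dist(\tau_\sigma,S)<\delta\}$. By compactness, this infimum tends to $\inf_S\overline I$ as $\delta\to0$. Letting $\beta\to1$ proves the first claim.

For the second, \eqref{eq:V1}, \eqref{eq:coercive} and \eqref{eq:V2} give $I(\sigma_X)\ge c|X|^2$. Apply \eqref{eq:integrated} to $\mathfrak S=\{|X|^2>L_0\}$ with $L_0$ large, and bound $Z_n/u_n$ below by Lemma~\ref{lem:lower}.
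\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The relations are sparse by Proposition~\ref{prop:sparse}, and Proposition~\ref{prop:generic} gives the statement about $\cN$. Lemmas~\ref{lem:lower} and \ref{lem:upper} with $S=\cT$ show that $n^{-2}\log(Z_n/u_n)\to-I_V$. For general $S$ they give the large deviation principle, with rate function $\overline I-I_V$. Now (i) and (iii) follow from Corollary~\ref{cor:eq} and the Borel--Cantelli lemma.

For (ii), let $\chi$ be a real continuous function with compact support such that $\chi(x)=x$ on $[-L,L]$. The matrix $P(\chi(X^1),\dots,\chi(X^d))$ is uniformly bounded, and its moments are continuous functions of $\tau_X$. So for $X=X_n$ its eigenvalue distribution converges almost surely to a non-random limit. It differs from $P(X_n)$ by a matrix of rank at most $Cn|X_n|^2/L^2$. By Lemma~\ref{lem:upper}, almost surely the two distribution functions differ by at most $CL_0/L^2$ for all large $n$. Let $L\to\infty$ and use the completeness of the L\'evy metric.
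\end{proof}

\section{Examples and questions}\label{sec:ex}

We first answer the part of the closing question of \cite{MM} that concerns random pairs.

\begin{corollary}
Let $Z$ be a random anti-commuting Hermitian pair of size $2p$, with weight $e^{-\|Z\|_F^2/2}$. As $p\to\infty$, the empirical measure of the skew spectrum of $Z/\sqrt p$ converges almost surely to normalized area measure on the quarter disc of radius $2$.
\end{corollary}

\begin{proof}
The algebra is spanned by the words $x^iy^j$, so it has polynomial growth. Irreducible solutions have size $1$ or $2$, with $h_1=1$ and $h_2=2$. Hence $K=\{2\}$. The pair $Z/\sqrt{2p}$ is a random solution for the Gaussian potential, and $\tr V(Y_z)=|z|^2/2$ for the block \eqref{eq:block}.

Given $\sigma\in\M$, let $\mu$ be the distribution of $z$, symmetrized in both axes. By \eqref{eq:MM},
\[
I(\sigma)=\iint\log\frac1{|z-z'|}\,d\mu\,d\mu+\frac12\int|z|^2d\mu .
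\]
This is the functional of the circular law, and it is minimized by normalized area on the disc of radius $\sqrt2$ (see \cite{Mc}). The skew spectrum is the joint spectrum of the absolute values of the two matrices, so its convergence follows from that of the law.
\end{proof}

This confirms the shape predicted in \cite{MM}. The radius suggested there is $\sqrt8$. The difference is one of normalization: Section 5 of \cite{MM} computes with $\frac12\sum|z_j|^2$, whereas $\frac12\|Z\|_F^2=\sum|z_j|^2$.

In the next example, blocks of every size are generic.

\begin{corollary}
Let $m\ge2$ and $\Gamma=BS(1,m)=\langle u,w\mid uwu^{-1}=w^m\rangle$. Choose a representation $\phi_n$ according to normalized Hausdorff measure on
\[
\{(U,W)\in\U(n)^2:\ UWU^*=W^m\}.
\]
Then, almost surely, $\tr\phi_n(\gamma)\to0$ as $n\to\infty$, for every $\gamma\ne e$.
\end{corollary}

\begin{proof}
In an irreducible solution of size $k$, the eigenvalues of $W$ are simple and form one cycle of $z\mapsto z^m$, and $U$ permutes the eigenlines cyclically. There are finitely many cycles of each length, and at least one. For a given cycle, the only parameter is the scalar $U^k$. So $h_k=1$ for all $k$, we have $K=\cN=\mathbb N$, and every irreducible solution lies in some $\overline{G_k}$. We apply Theorem~\ref{thm:main}(c) with $V=0$.

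The operator $\Delta_{Y,Y'}$ is the image of $\mathcal L=4-u-u^{-1}-w-w^{-1}$ in the representation $Y\otimes\overline{Y'}$. Write $e^{-t\mathcal L}=\sum_\gamma p_t(\gamma)\gamma$, where $p_t$ is a probability distribution on $\Gamma$. Put $\chi_\sigma(\gamma)=\int\tr Y(\gamma)\,d\sigma$. Then \eqref{eq:frullani} gives
\begin{equation}\label{eq:group}
2E(\sigma)=\int_0^\infty\Big(\sum_\gamma p_t(\gamma)|\chi_\sigma(\gamma)|^2-e^{-t}\Big)\frac{dt}t\ \ge\ \int_0^\infty\big(p_t(e)-e^{-t}\big)\frac{dt}t .
\end{equation}
(The right side is minus the tree entropy of the Cayley graph \cite{Ly}.)

Let $W_j$ be the diagonal matrix of all $(m^j-1)$st roots of unity, and let $U_j$ be the permutation matrix with $U_jW_jU_j^*=W_j^m$. Decompose $(e^{i\theta}U_j,W_j)$ into irreducible blocks, weight them by size, and average over $\theta$. This gives $\sigma_j\in\M$. Every element of $\Gamma$ has the form $u^{-r}w^lu^{s}$, so $\chi_{\sigma_j}(\gamma)\to0$ for $\gamma\ne e$. Dropping the positive term $2-w-w^{-1}$ from $\mathcal L$ can only increase the trace of $e^{-t\mathcal L}$. Hence
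\[
\sum_\gamma p_t(\gamma)|\chi_{\sigma_j}(\gamma)|^2\le\frac1{2\pi}\int_0^{2\pi}e^{-t|1-e^{i\theta}|^2}d\theta\le Ct^{-1/2}.
\]
For $t\le1$ the same sum is $1+O(t)$, uniformly in $j$. By dominated convergence, $2E(\sigma_j)$ tends to the right side of \eqref{eq:group}. So $(\sigma_j)$ is a minimizing sequence, and the equilibrium law is that of the regular representation.
\end{proof}

All non-trivial conjugacy classes of $BS(1,m)$ are infinite, so this limit generates a $\mathrm{II}_1$ factor. In particular, an equilibrium law need not come from any measure on finite-dimensional blocks.

Theorem~\ref{thm:main} fails without flexibility. Impose the $\mathfrak{su}(2)$ relations $[X^1,X^2]=iX^3$ and their cyclic permutations, and let $X^4$ commute with these matrices and have square $1$. The algebra has cubic growth, and $h_k=0$ for every $k$. The top-dimensional part of $\V_n$ consists of two irreducible orbits, which are interchanged by $X^4\mapsto-X^4$. With the Gaussian weight, $X^4$ is $1$ or $-1$, each with probability $\frac12$, for every $n$. So there is no non-random limit.

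\begin{question}
\begin{enumerate}
\item For flexible relations of polynomial growth, does $\tau_{X_n}\to\tau_V$ along all $n$ for which $\V_n$ is non-empty?
\item Does Theorem~\ref{thm:main} hold for every finitely presented amenable group whose relations are flexible?
\item When $K$ is finite, for which relations and potentials are the fluctuations of $\Tr P(X_n)$ asymptotically Gaussian?
\end{enumerate}
\end{question}

\begin{thebibliography}{99}

\bibitem{AT} M.~Ab\'ert and L.~M.~T\'oth, Uniform rank gradient, cost and local-global convergence, \emph{Trans. Amer. Math. Soc.} 373 (2020). Numbering as in arXiv:1710.10431.

\bibitem{BPR} S.~Basu, R.~Pollack and M.-F.~Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.

\bibitem{BG} G.~Ben Arous and A.~Guionnet, Large deviations for Wigner's law and Voiculescu's non-commutative entropy, \emph{Probab. Theory Related Fields} 108 (1997), 517--542.

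\bibitem{BM} E.~Bierstone and P.~D.~Milman, Semianalytic and subanalytic sets, \emph{Publ. Math. IH\'ES} 67 (1988), 5--42.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{DLS} F.~J.~Dyson, E.~H.~Lieb and B.~Simon, Phase transitions in quantum spin systems with isotropic and nonisotropic interactions, \emph{J. Stat. Phys.} 18 (1978), 335--383.

\bibitem{El} G.~Elek, Infinite dimensional representations of finite dimensional algebras and amenability, \emph{Math. Ann.} 369 (2017), 397--439.

\bibitem{FO} V.~G.~Filev and D.~O'Connor, On the phase structure of commuting matrix models, arXiv:1402.2476.

\bibitem{GM} A.~Guionnet and \'E.~Maurel-Segala, Matrix models at low temperature, arXiv:2210.05239.

\bibitem{He} J.~Heintz, Definability and fast quantifier elimination in algebraically closed fields, \emph{Theoret. Comput. Sci.} 24 (1983), 239--277.

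\bibitem{KR} A.~Kanel-Belov and L.~H.~Rowen, \emph{Computational Aspects of Polynomial Identities}, A~K~Peters, 2005.

\bibitem{Ly} R.~Lyons, Identities and inequalities for tree entropy, \emph{Combin. Probab. Comput.} 19 (2010), 303--313.

\bibitem{Ma} M.~Magee, Random unitary representations of surface groups II: the large $n$ limit, arXiv:2101.03224.

\bibitem{Mc} J.~E.~McCarthy, Random commuting matrices, arXiv:2305.20029.

\bibitem{MM} J.~E.~McCarthy and H.~T.~McCarthy, Random anti-commuting Hermitian matrices, arXiv:2312.14330.

\bibitem{Yo} Y.~Yomdin, Analytic reparametrization of semi-algebraic sets, \emph{J. Complexity} 24 (2008), 54--76.

\end{thebibliography}
\end{document}
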